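# $L_p$ $(0<p\le 1)$ Regularization in Tomography: A Square-Root Law and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to logarithmic factors, how many parallel projections are needed for the stable reconstruction of an $N\times N$ image that is nonzero only along the boundaries of shapes. Guarantees based on sparsity alone ask for order $N$ angles, as many as for an arbitrary image. We prove that the right parameter is the length $\ell$ of the longest nearly straight stretch of boundary, which is of order $\sqrt N$ when the curvature does not vanish. A single set of $O(\ell\log^5N)$ randomly jittered angles lets $L_1$ regularization recover all such images, and the same holds for weighted $L_p$ regularization at bounded contrast. For boundaries of a sufficiently large constant thickness, no choice of angles and decoder can do with $o(\ell)$ projections, and equally spaced angles need order $N$ even for a ring. We also obtain the oracle property of an adaptive $L_p$ estimator for this design.

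**Keywords:** $L_p$ regularization · Sparse-angle tomography · Shape reconstruction · Oracle property · Compressed sensing

## 1 Introduction

Reconstruction from few projections is the example with which compressed sensing began [2]. An arbitrary $N\times N$ image needs order $N$ projection angles [3], and one hopes that a sparse image needs far fewer. A useful set of angles should be

- uniform: it is chosen once and serves every image in the class, and
- stable: the reconstruction error is proportional to the noise, with a constant that does not deteriorate as the resolution grows.

Consider the linear model $\mathbf y=\mathbf X\beta+\boldsymbol\epsilon$, where $\beta$ lists the $N^2$ pixel values and $\mathbf X$ consists of $m$ projections with $O(N)$ readings each. Shi, He, Wu, Jin and Lu [1] studied the oracle property [4] of adaptive $L_p$ regularization when the covariates outnumber the observations. They applied it to images supported on the boundaries of shapes, and reported good reconstructions at sampling levels $N/7$ and $N/10$. Their theorems do not cover this experiment. They assume that the active columns are nearly orthogonal to the others, whereas neighbouring pixels stay correlated however many angles are used.

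Later theory does not cover it either. The closest result that we know is due to Alberti, Felisi, Santacesaria and Trapasso [5]. They prove stable recovery of signals that are $s$-sparse in a wavelet basis from $m\gtrsim s$ random angles, up to logarithms. A boundary has order $N$ pixels, so a bound of this form saves nothing. Much smaller numbers are found numerically [6] and for random supports in special discrete geometries [7]. Block sampling theorems [8, 9] use the shape of the support, but treat one signal fixed before the design is drawn. In the continuum, support recovery has been proved under a source condition [10].

In this paper, we prove that $O(\sqrt N\log^5N)$ angles give uniform and stable recovery of images with curved boundaries. The boundaries may cross or have corners, and the values and signs on them are arbitrary. We show that the exponent $1/2$ is optimal, find the optimal exponent for curves with flat points, and show that equally spaced angles do not attain it.

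Several ideas come from earlier work. The scale $\sqrt N$ is the parabolic scaling of curvelets [11]. The two-step correction of a dual certificate follows [12]. We also use polygonal approximation of convex curves [13], a Whitney decomposition of pairs of directions as in [14], and the classical ghosts of tomography [15]. The main new step is a bound, uniform over all boundaries and sign patterns, on the places where backprojection artifacts are large.

## 2 Preliminaries

The letters $C,c$ denote positive absolute constants that may change from line to line, and $\langle u\rangle=1+|u|$. Pixels are the points of $\{1,\dots,N\}^2$, and an image is a real function on the pixels. We write $h_S$ for the restriction of $h$ to $S$, $\|h\|_0$ for the size of its support, and $\|\cdot\|$ for the Euclidean norm. The Fourier transform is $\mathcal Fh(\xi)=\sum_xh_xe^{-i\xi\cdot x}$, with an integral for functions on $\mathbb R^2$.

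Angles lie in $\mathbb T=\mathbb R/\pi\mathbb Z$. Put $e_\phi=(\cos\phi,\sin\phi)$, $\nu_\phi=(-\sin\phi,\cos\phi)$ and $\Lambda=\{r\in\frac{\pi}{2N}\mathbb Z:|r|\le6\}$. The design with angles $\phi_1,\dots,\phi_m$ is
$$
\mathbf X_\phi\beta=(4N)^{-1/2}\big(\mathcal F\beta(r\nu_\phi)\big)_{r\in\Lambda},\qquad \mathbf X\beta=m^{-1/2}(\mathbf X_{\phi_i}\beta)_{i\le m}.
$$
By the Fourier slice theorem, $\mathbf X_\phi\beta$ lists the low-frequency Fourier coefficients of the projection along $e_\phi$, divided by the transform of a square pixel. That divisor is bounded away from zero because $6<2\pi$. The coordinates $r$ and $-r$ are conjugate, so we regard the data as a real Euclidean vector of dimension $n=m|\Lambda|\le9mN$.

**Definition 2.1** (*Boundary Sets*). A *convex arc* is a compact Lipschitz curve $\Gamma$ in the disc $|x|\le3N$ with $\Gamma'(t)=e_{\tau(t)}$ almost everywhere, where $\tau$ is nondecreasing and varies by at most $1$. It has *flatness at most* $\ell\ge1$ if every subarc contained in a strip of width $1$ has length at most $\ell$. The class $\mathcal S(J,\ell)$ consists of the pixel sets lying within distance $1$ of a union of $J$ such arcs.

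Every convex arc satisfies $|\Gamma(t)-\Gamma(t')|\ge|t-t'|/2$. Taking translates, boundaries of thickness $w$ are included at the cost of multiplying $J$ by $Cw^2$.

**Definition 2.2** (*Stability*). The design is *$B$-stable on $S$* if some decoder $\Delta$, which may know $S$, satisfies $\|\Delta(\mathbf y,\eta)-\beta\|_1\le B\|\beta\|_0^{1/2}\eta$ for all nonnegative $\beta$ supported in $S$ and all $\mathbf y,\eta$ with $\|\mathbf y-\mathbf X\beta\|\le\eta$. We put
$$
\kappa(S)=\inf\big\{\|h\|_0^{1/2}\|\mathbf Xh\|/\|h\|_1:\ h\ne0,\ \operatorname{supp}h\subset S\big\}.
$$

Stability implies $\kappa(S)\ge1/B$. To see this, write $h=h_+-h_-$ and decode $\mathbf y=\mathbf X(h_++h_-)/2$ with $\eta=\|\mathbf Xh\|/2$.

We next recall filtered backprojection. For a Schwartz function $f$ on $\mathbb R^2$, let
$$
f^\phi(z)=\frac1{4\pi}\int_{\mathbb R}|r|\,\mathcal Ff(r\nu_\phi)e^{ir\nu_\phi\cdot z}\,dr,\qquad Pf=\frac1m\sum_if^{\phi_i}.
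$$
Fourier inversion in polar coordinates gives $f=\pi^{-1}\int_0^\pi f^\phi d\phi$. Hence $Pf(z)-f(z)=Q[f^\phi(z)]$, where
$$
Q[G]=\frac1m\sum_iG(\phi_i)-\frac1\pi\int_0^\pi G(\phi)\,d\phi .
$$
If each cell $[(i-1)\pi/m,i\pi/m)$ contains one angle, then
$$
|Q[G]|\le\operatorname{Var}(G)/m, \tag{2.1}
$$
where $\operatorname{Var}$ is total variation.

Suppose that $a$ is smooth and supported in $|r|\le C/R$, with $|a^{(j)}|\le CR^j$ for $j\le3$. Rescaling and integrating by parts gives
$$
\Big|\int|r|\,r^ja(r)e^{irt}dr\Big|\le C(R+|t|)^{-2-j},\qquad j=0,1. \tag{2.2}
$$
Fix a smooth even $\Phi\ge0$, supported in $|\xi|\le5$, with $\sum_{j\in\mathbb Z^2}\Phi(\xi+2\pi j)=1$. Then $\varphi=\mathcal F^{-1}\Phi$ equals $1$ at the origin and vanishes on the rest of $\mathbb Z^2$. By (2.2), the even kernel $g_\phi=\varphi^\phi$ satisfies
$$
|g_\phi(z)|\le C\langle\nu_\phi\cdot z\rangle^{-2},\qquad|\partial_\phi g_\phi(z)|\le C\langle z\rangle\langle\nu_\phi\cdot z\rangle^{-3}. \tag{2.3}
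$$

## 3 Methods

We work under two conditions, in which $C_0$ is a sufficiently large absolute constant.

- (B1) The angles are independent, and $\phi_i$ is uniform on $[(i-1)\pi/m,i\pi/m)$.
- (B2) $N\ge3$, $0<\delta\le1/4$ and $C_0\delta^{-2}J^2\ell\log^5N\le m\le N$.

**Theorem 3.3.** *There is an absolute constant $C_1$ such that, under (B1) and (B2), the following holds with probability at least $1-1/N$. For every $S\in\mathcal S(J,\ell)$ and every image $h$,*
$$
\|h_S\|_1\le\delta\|h\|_1+C_1|S|^{1/2}\|\mathbf Xh\|. \tag{3.1}
$$

This is a robust null space property. The image $h$ is unrestricted, so the estimators in Sect. 4.2 need no knowledge of the geometry. The next theorem gives the converse.

**Theorem 3.4.** *Let $w$ exceed a suitable absolute constant, and let the $m$ angles be arbitrary.*

*(i) Let $\ell\ge w$. For at least half of the directions $\alpha\in\mathbb T$, every pixel set $S$ containing all lattice points of some $\ell\times w$ rectangle with long side along $e_\alpha$ satisfies*
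$$
\kappa(S)\le C(w^{-3}+w^{3/2}m/\ell).
$$

*(ii) Let $w\le\sqrt N$, and let $S$ consist of the pixels within distance $w$ of the circle of radius $N/4$ about the centre of the image. If $\phi_i=i\pi/m$ and $m\le N/w$, then $\kappa(S)\le Cw^{-3}$.*

To prove Theorem 3.3, we backproject the sign pattern of $h_S$. Since this pattern is chosen after the angles, its artifacts need not be small everywhere. We show that their large part is a sum of few needle-shaped functions, which a second backprojection removes.

Put $\vartheta=c_0\delta/(J\log^2N)$, where the small absolute constant $c_0$ is fixed in Sect. 3.4. By (B2),
$$
K\vartheta^{-2}\ell\log N\le m\le N, \tag{3.2}
$$
where $K=c_0^2C_0$ can be made as large as needed. The constants below do not depend on $c_0$ or $K$.

### 3.1 Decomposition of an Arc

In Sects. 3.1–3.3, $S$ lies within distance $1$ of one convex arc $\Gamma$ of flatness at most $\ell$. Assign to each $x\in S$ a parameter $t_x$ with $|x-\Gamma(t_x)|\le1$.

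Let $A\subset\mathbb T$ be a half-open dyadic interval of length $\pi/k$, where $k=k_A\in\{2,4,8,\dots\}$. Write $A^+$ for its parent and $3A$ for its union with its neighbours. The parameters with $\tau(t)\in A$ modulo $\pi$ form an interval, and so define a subarc $\Gamma_A$ of length $|\Gamma_A|$. Let $S_A=\{x\in S:\tau(t_x)\in A\}$.

Call $A$ *long* if $k=2$ or $|\Gamma_A|>k$. The parent of a long interval with $k\ge4$ is long. A *piece* is a child $A$ of a long interval with $S_A\ne\emptyset$. Its *window* is
$$
W_A=3A^+\setminus3A\quad\text{if $A$ is long},\qquad W_A=3A^+\quad\text{otherwise}.
$$
A window consists of at most two intervals, and its points are within $4\pi/k$ of every point of $A$. For each $x\in S$, the windows of the pieces with $x\in S_A$ telescope to a partition of $\mathbb T$.

For each piece choose $x_A=\Gamma(t_A)$ with $\tau(t_A)\in A$, and put $L_A=k+|\Gamma_{A^+}|$.

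**Lemma 3.5.** *Every piece has the following properties.*

*(a) $k\le C\ell$ and $|S_A|\le CL_A\le C\ell^2/k$.*

*(b) If $x\in S_A$ and $\phi\in W_A$, then $|x-x_A|\le L_A$ and $|\nu_\phi\cdot(x-x_A)|\le CL_A/k$.*

*(c) $S_A$ is contained in the set $\Sigma$ of pixels within distance $3$ of a polygonal line with at most $C\ell/k$ vertices, all in $\mathbb Z^2\cap\{|x|\le4N\}$. For $\phi\in W_A$, each strip of width $1$ along $e_\phi$ contains at most $Ck$ points of $\Sigma$.*

*Proof.* Let $L'=|\Gamma_{A^+}|$, $\Theta=2\pi/k$ and $q=\max(1,\lceil\sqrt{L'\Theta}\rceil)$. Cut $\Gamma_{A^+}$ into $q$ parts by length, and also into $q$ parts by tangent angle. This gives at most $2q$ subarcs, on each of which length times turning is at most $1$. Each lies in a strip of width $1$ and within Hausdorff distance $1$ of its chord. Thus $L'\le2q\ell$.

If $L'\Theta\ge1$, then $q\le2\sqrt{L'\Theta}$, so $L'\le16\ell^2\Theta$ and $1\le q\le8\ell\Theta$. If $L'\Theta<1$, then $k=4$ because $A^+$ is long, and $L'<1$, $q=1$. In both cases (a) holds and $q\le C\ell/k$. Part (b) follows from $|\nu_\phi\cdot\Gamma'|\le4\pi/k$ on $\Gamma_A$.

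For (c), take the induced subdivision of $\Gamma_A$ and round the endpoints of its chords to $\mathbb Z^2$. The resulting $\Sigma$ contains $S_A$ and lies within distance $5$ of $\Gamma_A$. If $A$ is not long, then $|\Sigma|\le Ck$. If $A$ is long and $\phi\in W_A$, then $\nu_\phi\cdot\Gamma'$ has constant sign on $\Gamma_A$ and absolute value at least $2/k$. The part of $\Gamma_A$ within distance $5$ of a strip is then a subarc of length at most $6k$. ∎

For a piece $A$ with midpoint $\alpha$, and for $L\ge k$, define
$$
\rho_L(z)=\Big(1+\frac{k|\nu_\alpha\cdot z|}{L+|z|}\Big)^{-1},\qquad\rho^A(z)=\rho_{L_A}(z-x_A).
$$
The function $\rho_L$ increases with $L$, and the triangle inequality gives
$$
\rho_L(z-u)\le\Big(1+\frac{|u|+k|\nu_\alpha\cdot u|}{L}\Big)\rho_L(z). \tag{3.3}
$$

**Lemma 3.6.** *For every $z\in\mathbb R^2$, the sum over all pieces satisfies $\sum_A\rho^A(z)^2\le C\log^2N$.*

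*Proof.* The pieces with $k=4$ contribute at most $4$. Group the others according to $k$ and to the power $R$ of two with $R\le L_A+|z-x_A|<2R$. These last quantities are at least $1$ and differ by at most $CN$, so there are at most $C\log^2N$ groups. It suffices to show that, for $M\ge1$, each group has at most $CM$ pieces with $\rho^A(z)\ge1/M$.

Since $k\ge8$ and $A^+$ is long, $L_A\le3|\Gamma_{A^+}|$. If $L_A\ge R/2$, then $\Gamma_{A^+}$ has length at least $R/6$ and lies within $2R$ of $z$. That disc contains length at most $8R$ of $\Gamma$, so there are at most $C$ such pieces.

For the remaining pieces, $|z-x_A|\ge R/2$. Write $x_A-z=a_Ae_{\tau(t_A)}+d_A\nu_{\tau(t_A)}$. If $\rho^A(z)\ge1/M$, then $|d_A|\le CMR/k$. We may assume $CM/k\le1/4$, since a group has at most $k$ pieces. Then $|a_A|\ge R/4$.

Take two such pieces, labelled $1,2$, whose tangent angles satisfy $\theta=\tau_2-\tau_1>0$. Monotonicity of $\tau$ gives $(x_2-x_1)\cdot\nu_{\tau_2}\le0\le(x_2-x_1)\cdot\nu_{\tau_1}$, that is,
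$$
d_2\le d_1\cos\theta-a_1\sin\theta,\qquad d_1\le d_2\cos\theta+a_2\sin\theta .
$$
If $a_1$ and $a_2$ have the same sign, one of these inequalities gives $\sin\theta\le CM/k$. As $\theta\le1$, each sign accounts for at most $CM$ pieces. ∎

### 3.2 Artifacts and Needles

Let $v$ be supported in $S$ with $\|v\|_\infty\le1$, and let $V=\sum_xv_x\varphi(\cdot-x)$. The partition into windows gives
$$
PV-V=\sum_AF_A,\qquad F_A(z)=Q\Big[1_{W_A}(\phi)\sum_{x\in S_A}v_xg_\phi(z-x)\Big]. \tag{3.4}
$$
Call $z$ *hot* for $A$ if $|F_A(z)|>\vartheta$.

**Lemma 3.7.** *If $z$ is hot, then $|z-x_A|+k|\nu_\alpha\cdot(z-x_A)|\le CL_A/\vartheta$. If $z$ is not hot, then $|F_A(z)|\le C\vartheta\rho^A(z)^2$.*

*Proof.* Take $x_A$ as the origin, and write $L=L_A$ and $\rho=\rho^A(z)$. For $\phi\in W_A$, Lemma 3.5 and (2.3) give
$$
\sum_{x\in S_A}|g_\phi(z-x)|\le Ck\min\Big\{1,\Big(\frac{L}{k|\nu_\phi\cdot z|}\Big)^2\Big\}.
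$$
Here the first bound uses (c), and the second uses (a), (b) and $L\ge k$. As a function of $\phi$, the minimum has integral at most $CL/(k|z|)$ and variation at most $2$. By (2.1),
$$
|F_A(z)|\le C(L/|z|+k/m). \tag{3.5}
$$

Now suppose that $\rho\le c_1$, a small absolute constant, and put $d=|\nu_\alpha\cdot z|$. Then $d\ge(L+|z|)/(2k\rho)$. For $\phi\in W_A$ and $x\in S_A$,
$$
|\nu_\phi\cdot(z-x)|\ge d-C(L+|z|)/k\ge d/2 .
$$
Hence $|g_\phi(z-x)|\le Cd^{-2}$ and $|\partial_\phi g_\phi(z-x)|\le Ckd^{-2}$ on $W_A$. The variation of $1_{W_A}g_\phi(z-x)$ is therefore at most $Cd^{-2}$, and
$$
|F_A(z)|\le\frac{CL}{md^2}\le\frac{Ck}{m}\rho^2. \tag{3.6}
$$

By (3.2), $k/m\le C\vartheta/K$. So a hot point has $|z|\le CL/\vartheta$ by (3.5) and $\rho>c_1$ by (3.6), which proves the first claim. The second follows from (3.6) when $\rho\le c_1$ and is immediate otherwise. ∎

Fix a smooth even function $\chi$, equal to $1$ on $[-5,5]$ and supported in $[-5.5,5.5]$. Define a lattice $Z_A$ and a real *needle* $\psi_A$ by
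$$
Z_A=\tfrac1{40}(k\mathbb Ze_\alpha+\mathbb Z\nu_\alpha),\qquad\mathcal F\psi_A(\xi)=\frac{k}{1600}\,\chi\Big(\frac{k\,\xi\cdot e_\alpha}{20}\Big)\chi(|\xi|).
$$
Both depend only on $A$. Rescaling gives
$$
|\psi_A(u)|\le C(1+|u\cdot e_\alpha|/k+|u\cdot\nu_\alpha|)^{-6},\qquad\|\psi_A\|_{L^1}\le Ck. \tag{3.7}
$$
The Fourier transform of $F_A$ is a finite measure on the sector $\{r\nu_\phi:|r|\le5,\ \phi\in W_A\}$. On this sector, $\mathcal F\psi_A$ equals the area of a cell of $Z_A$. Moreover, the support of $\mathcal F\psi_A$ lies inside a cell of the dual lattice. Poisson summation therefore gives
$$
F_A=\sum_{\zeta\in Z_A}F_A(\zeta)\psi_A(\cdot-\zeta). \tag{3.8}
$$

**Lemma 3.8.** *For every $z$, $|P\psi_A(z)-\psi_A(z)|\le C(k/m)\rho_k(z)^2$.*

*Proof.* Let $\alpha'$ be the direction of $z$, and put
$$
E(\phi)=1+k|\sin(\phi-\alpha)|+|z||\sin(\phi-\alpha')|.
$$
Differentiate the integral defining $\psi_A^\phi(z)$, and apply (2.2) with $j=1$ and $R=1+k|\sin(\phi-\alpha)|$. This gives
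$$
|\partial_\phi\psi_A^\phi(z)|\le Ck(k+|z|)E(\phi)^{-3}.
$$
We have $E\ge1+\min(k,|z|)|\sin(\alpha-\alpha')|\ge1/\rho_k(z)$. Also $E\ge\frac12(k+|z|)|\sin(\phi-\alpha'')|$ for a fixed $\alpha''\in\{\alpha,\alpha'\}$. Together these give $\int(k+|z|)E^{-3}d\phi\le C\rho_k(z)^2$, and (2.1) finishes the proof. ∎

### 3.3 Counting the Hot Points

Let $H_A$ be the set of hot points in $Z_A$. The next lemma is the only place in the proof where randomness is used.

**Lemma 3.9.** *With probability at least $1-1/N$, simultaneously for all $\Gamma$, $S$, $v$ and all pieces $A$,*
$$
\sum_{\zeta\in H_A}|F_A(\zeta)|\le\frac{C|S_A|}{m\vartheta}. \tag{3.9}
$$

*Proof.* Fix the following deterministic data:

- a dyadic interval $A$ with $4\le k\le C\ell$, and one of its two possible windows $W$;
- a set $\Sigma$ with the polygon and strip properties in Lemma 3.5(c), and an integer $1\le s\le N^2$;
- a nonempty set $T\subset Z_A\cap\{|z|\le N^2\}$ with $|T|\le\lceil\ell/k\rceil$, and signs $(\sigma_\zeta)_{\zeta\in T}$.

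For a given $A$ there are at most $N^{C\ell/k}$ choices. Put
$$
U_x=Q\Big[1_W(\phi)\sum_{\zeta\in T}\sigma_\zeta g_\phi(x-\zeta)\Big],\qquad Y=\sup_v\sum_xv_xU_x,
$$
where the supremum is over all $v$ supported in $\Sigma$ with $\|v\|_\infty\le1$ and $\|v\|_0\le s$.

We first bound $\mathbb EY$. Write $\sum_\zeta\sigma_\zeta g_\phi(x-\zeta)=u_\phi(\nu_\phi\cdot x)$ and $\mathcal F\sigma(\xi)=\sum_\zeta\sigma_\zeta e^{-i\xi\cdot\zeta}$. By (B1), $\mathbb EU_x=0$ and
$$
\mathbb EU_x^2\le\frac1{\pi m}\int_Wu_\phi(\nu_\phi\cdot x)^2d\phi .
$$
For $\phi\in W$, the strip property, the Sobolev inequality on unit intervals and Plancherel's theorem give
$$
\sum_{x\in\Sigma}u_\phi(\nu_\phi\cdot x)^2\le Ck\int_{\mathbb R}\big(u_\phi^2+(u_\phi')^2\big)\le Ck\int_{-5}^5|r|\,|\mathcal F\sigma(r\nu_\phi)|^2dr .
$$
Integration over $W$ turns the last integral into an area integral over a sector. The sector lies in a cell of the dual lattice of $Z_A$, whose area is $C/k$. By Parseval's identity, that integral is at most $C|T|/k$. Thus $\sum_{x\in\Sigma}\mathbb EU_x^2\le C|T|/m$, and
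$$
\mathbb EY\le C\sqrt{s|T|/m}.
$$

Only $Cm/k$ of the angles have cells that meet $W$. Changing one of them changes $Y$ by at most $Ck|T|/m$, by the strip property and (2.3). McDiarmid's inequality [16] states that a function of independent variables with bounded differences $c_i$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum c_i^2)$. Therefore
$$
Y\le C\sqrt{s|T|/m}+\vartheta|T|/2 \tag{3.10}
$$
except with probability $\exp(-c\vartheta^2m/k)\le N^{-cK\ell/k}$. There are at most $CN$ intervals $A$, and $\ell/k\ge c$. For large $K$, (3.10) thus holds for all choices of the data with probability at least $1-1/N$.

On this event, take any $\Gamma,S,v$ and any piece $A$. By Lemma 3.7 and $\vartheta\ge N^{-1/2}$, all hot points lie in $\{|z|\le N^2\}$. If $H_A$ is nonempty, choose $T\subset H_A$ of size $\min(|H_A|,\lceil\ell/k\rceil)$, with $\sigma_\zeta=\operatorname{sign}F_A(\zeta)$ and $s=|S_A|$. The sum $\Xi=\sum_T|F_A(\zeta)|$ satisfies $\vartheta|T|\le\Xi\le Y$. So (3.10) gives
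$$
\Xi\le C\sqrt{s\,\Xi/(m\vartheta)}+\Xi/2,\qquad\text{and hence}\qquad\Xi\le Cs/(m\vartheta).
$$
By Lemma 3.5(a) and (3.2), $|T|\le C\ell^2/(km\vartheta^2)<\ell/k$. This forces $T=H_A$ and proves (3.9). ∎

### 3.4 Proof of Theorem 3.3

Work on the event of Lemma 3.9, first with one arc. Let
$$
G_A=\sum_{\zeta\in H_A}F_A(\zeta)\psi_A(\cdot-\zeta).
$$
By (3.8), $F_A-G_A$ is the corresponding sum over the points that are not hot. Lemma 3.7, (3.3) and (3.7) give
$$
|F_A(z)-G_A(z)|\le C\vartheta\sum_{\zeta\in Z_A}\rho^A(\zeta)^2|\psi_A(z-\zeta)|\le C\vartheta\rho^A(z)^2 .
$$
For hot $\zeta$, Lemma 3.7 and (3.3) give $\rho_k(z-\zeta)\le C\rho^A(z)/\vartheta$. The operator $P$ commutes with translations. Lemmas 3.8, 3.9 and 3.5(a), followed by (3.2), therefore give
$$
|PG_A(z)-G_A(z)|\le\frac{Ck|S_A|}{m^2\vartheta^3}\rho^A(z)^2\le\frac{C\ell^2}{m^2\vartheta^3}\rho^A(z)^2\le C\vartheta\rho^A(z)^2 .
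$$
Put $f=V-\sum_AG_A$. By (3.4),
$$
Pf-V=\sum_A(F_A-G_A)-\sum_A(PG_A-G_A),
$$
so Lemma 3.6 yields $\|Pf-V\|_\infty\le C\vartheta\log^2N$. Each pixel belongs to at most one $S_A$ for each $k\le C\ell$. Hence
$$
\|f\|_{L^1}\le C|S|+C\sum_A\frac{k|S_A|}{m\vartheta}\le C|S|.
$$

Now let $S\in\mathcal S(J,\ell)$ and $v=\operatorname{sign}(h_S)$. Partition $S$ among the $J$ arcs and add the resulting functions. For small enough $c_0$, we obtain a real Schwartz function $f$, with $\mathcal Ff$ supported in $|\xi|\le5.5$, such that
$$
\|Pf-V\|_\infty\le\delta/2,\qquad\|f\|_{L^1}\le C|S|.
$$
Since $\|V\|_\infty\le C$,
$$
\frac1{4\pi m}\sum_i\int|r|\,|\mathcal Ff(r\nu_{\phi_i})|^2dr=\int_{\mathbb R^2}f\,Pf\le C|S|.
$$
The function $V$ equals $v$ on the pixels. By the Cauchy–Schwarz inequality,
$$
\|h_S\|_1\le\frac\delta2\|h\|_1+\Big|\sum_xh_xPf(x)\Big|
\le\frac\delta2\|h\|_1+C|S|^{1/2}\Big(\frac1m\sum_i\int_{-5.5}^{5.5}|\mathcal Fh(r\nu_{\phi_i})|^2dr\Big)^{1/2}. \tag{3.11}
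$$

It remains to pass to the samples. The function $r\mapsto\mathcal Fh(r\nu_\phi)$ has frequencies in $[-\sqrt2N,\sqrt2N]$. For a fixed Schwartz function $\varpi$, the sampling theorem gives
$$
\mathcal Fh(r\nu_\phi)=\sum_{r'\in\frac\pi{2N}\mathbb Z}\mathcal Fh(r'\nu_\phi)\,\varpi(N(r-r')).
$$
The terms with $r'\in\Lambda$ sum to a function of $L^2$ norm at most $C\|\mathbf X_\phi h\|$. The others sum to at most $CN^{-3}\|h\|_1$ on $|r|\le5.5$. Since $|S|^{1/2}\le N$, their contribution to (3.11) is at most $CN^{-2}\|h\|_1\le\delta\|h\|_1/2$. This proves (3.1). ∎

### 3.5 Proof of Theorem 3.4

Fix a nonzero smooth function $a$ supported in $[-1/2,1/2]$. In both parts, $h$ is the restriction to $\mathbb Z^2$ of a smooth function $f$, so
$$
\mathcal Fh(\xi)=\sum_{j\in\mathbb Z^2}\mathcal Ff(\xi+2\pi j),\qquad|\xi+2\pi j|\ge|j|/4\quad\text{for }|\xi|\le6. \tag{3.12}
$$

(i) Let $x_0$ be the centre of the rectangle, and put
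$$
f(x_0+z)=a(z\cdot e_\alpha/\ell)\,a'(z\cdot\nu_\alpha/w).
$$
For large $w$, Riemann sums give $\|h\|_1\ge c\ell w$, while $\|h\|_0\le C\ell w$. Whatever $x_0$ is,
$$
|\mathcal Ff(\xi)|\le M_\alpha(\xi):=C\ell w^2|\xi|\,\langle\ell\,\xi\cdot e_\alpha\rangle^{-2}\langle w\xi\rangle^{-5}.
$$
For the term $j=0$ in (3.12), comparison with an integral gives
$$
N^{-1}\sum_{r\in\Lambda}M_\alpha(r\nu_\phi)^2\le Cw^4\ell^{-1}|\sin(\phi-\alpha)|^{-3}.
$$
Discard the directions $\alpha$ within $\pi/(8m)$ of some $\phi_i$, which have measure at most $\pi/4$. For $\phi=\phi_i$, the last bound has integral at most $Cw^4m^2/\ell$ over the remaining directions.

For the other terms, $\int_0^\pi M_\alpha(\xi)^2d\alpha\le C\ell w^{-6}|\xi|^{-9}$. By Minkowski's inequality, the square of their sum over $j\ne0$ has integral at most $C\ell w^{-6}$.

Average over $i$, and use Markov's inequality to discard another set of measure at most $\pi/4$. For all remaining $\alpha$ and all $x_0$,
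$$
\|\mathbf Xh\|^2\le C(w^4m^2/\ell+\ell w^{-6}).
$$
Since $\kappa(S)^2\le C\|\mathbf Xh\|^2/(\ell w)$, the claim follows.

(ii) In polar coordinates $(R,\theta)$ about the centre of the image, let
$$
f=a\big((R-N/4)/w\big)\sin\big(m(\theta-\pi/2)\big).
$$
As $|\nabla f|\le C/w$, we have $\|h\|_1\ge cNw$ and $\|h\|_0\le CNw$. The function $f$ is odd under reflection in each axis through the centre along $\nu_{\phi_i}$. So $\mathcal Ff(r\nu_{\phi_i})=0$, and only the terms $j\ne0$ of (3.12) remain.

Because $m\le N/w$, applying the Laplacian twice preserves the angular factor and gives a radial factor of size $O(w^{-4})$. Thus
$$
|\mathcal Ff(\xi)|\le C|\xi|^{-4}w^{-3}N\sup_{R\ge N/8}|\mathrm J_m(R|\xi|)|,
$$
where $\mathrm J_m$ is the Bessel function. It satisfies $|\mathrm J_m(t)|\le Ct^{-1/2}$ for $t\ge2m$ [17, §13.74], which applies when $|\xi|\ge1/4$ and $w\ge64$. Summing over $j$ gives $\|\mathbf Xh\|\le Cw^{-3}\sqrt N$, and hence $\kappa(S)\le Cw^{-3}$. ∎

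## 4 Results

We give three applications. The first concerns an image fixed before the angles are drawn, which is an easier setting. The other two use the uniformity of Theorem 3.3.

### 4.1 Variable Selection

Let $\mathbf y=\mathbf X\beta_0+\boldsymbol\epsilon$, where $\boldsymbol\epsilon\sim\mathcal N(0,\sigma^2I_n/m)$ is independent of the angles. Thus each projection has noise level $\sigma$. Assume that $\beta_0$ has support $S\in\mathcal S(J,\ell)$ and that $b\le|\beta_{0x}|\le1$ on $S$.

Let $\mathbf D$ multiply the data coordinate $(i,r)$ by $|r|\Phi(r\nu_{\phi_i})/2$. As in [1], we screen first and then fit the adaptive $L_p$ estimator, but filtered backprojection replaces marginal regression.

**Algorithm 1.** Adaptive $L_p$ estimator for tomography.

1. Compute $\tilde\beta=\mathbf X^\top\mathbf D\mathbf y$.
2. Keep the pixels $I=\{x:|\tilde\beta_x|>b/2\}$.
3. Output a minimizer $\hat\beta$ of $\|\mathbf y-\mathbf X\beta\|^2+\lambda\sum_{x\in I}|\tilde\beta_x|^{-\gamma}|\beta_x|^p$ among images supported in $I$.

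**Theorem 4.10.** *Fix $b,p\in(0,1]$ and $\gamma\ge0$. Assume (B1) and, as $N\to\infty$,*
$$
C_0b^{-2}(J^2\ell\log^2N+\sigma^2\log N)\le m\le N,\qquad0\le\lambda=o\big(\sigma/\sqrt{m|S|}\big).
$$
*Then $\mathbb P(\operatorname{supp}\hat\beta=S)\to1$. For deterministic unit vectors $\mathbf a\in\mathbb R^S$ and $s_N^2=\sigma^2\mathbf a^\top(\mathbf X_S^\top\mathbf X_S)^{-1}\mathbf a$,*
$$
\sqrt m\,s_N^{-1}\mathbf a^\top(\hat\beta-\beta_0)_S\to_d\mathcal N(0,1).
$$

*Proof.* A convex arc splits into at most two subarcs on which a given linear function is monotone. So each unit strip contains at most $CJ\ell$ pixels of $S$. Each disc of radius $R\ge1$ contains at most $CJR$ of them. By (2.3), $\sum_{x\in S}|g_\phi(z-x)|$ is at most $CJ\ell$, and its integral in $\phi$ is at most $CJ\log N$.

Let $\mathbf D_i$ be the $i$th block of $\mathbf D$. By Poisson summation, the entries of $\mathbf X_{\phi_i}^\top\mathbf D_i\mathbf X_{\phi_i}$ are $g_{\phi_i}(z-x)+O(N^{-2})$. Bernstein's inequality, the Gaussian tail bound and a union bound give, with probability tending to one,
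$$
\|\tilde\beta-\beta_0\|_\infty\le C\big(J\sqrt{\ell/m}\,\log N+J/N+\sigma\sqrt{(\log N)/m}\big)<b/2 .
$$
Hence $I=S$.

The $S\times S$ blocks of $m^{-1}\mathbf X_{\phi_i}^\top\mathbf D_i\mathbf X_{\phi_i}$ are independent and positive semidefinite, with norms at most $R=CJ\ell/m$. The sum of their means has smallest eigenvalue $\mu\ge1-CJ/N\ge1/2$. The matrix Chernoff inequality [18] says that their sum has smallest eigenvalue at least $\mu/2$, except with probability $|S|e^{-\mu/(8R)}=o(1)$. Since $\|\mathbf D\|\le5/2$, this gives $\mathbf X_S^\top\mathbf X_S\succeq\frac1{10}\mathrm{Id}$.

Let $\beta^\circ$ be the least squares estimator on $S$. With probability tending to one, $|\beta^\circ_x|\ge b/2$ throughout $S$. For $u\ne0$ we have
$$
|u|^p-|u+t|^p\le|u|^{p-1}|t|. \tag{4.1}
$$
Put $h=\hat\beta-\beta^\circ$. Comparing objective values gives
$$
\|\mathbf Xh\|^2\le\lambda(b/2)^{p-1-\gamma}\|h\|_1=O\big(\lambda|S|^{1/2}\|\mathbf Xh\|\big).
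$$
Thus $\|h\|$ and $\|\mathbf Xh\|$ are $o(\sigma/\sqrt m)$. It follows that $\hat\beta$ has support $S$ and that $\sqrt m\,|\mathbf a^\top h|/s_N\le\sqrt m\,\|\mathbf Xh\|/\sigma\to0$. Given the angles, the corresponding statistic for $\beta^\circ$ is exactly standard normal. ∎

### 4.2 Signal Recovery

We now allow arbitrary noise with $\|\mathbf y-\mathbf X\beta_0\|\le\eta$, and call $\beta$ *feasible* if $\|\mathbf y-\mathbf X\beta\|\le\eta$.

**Corollary 4.11.** *On the event of Theorem 3.3, the following hold for all $\beta_0$, $\mathbf y$ and $S\in\mathcal S(J,\ell)$.*

*(i) Every feasible $\hat\beta$ of minimal $L_1$ norm satisfies*
$$
\|\hat\beta-\beta_0\|_1\le4\|(\beta_0)_{S^c}\|_1+8C_1|S|^{1/2}\eta .
$$

*(ii) Let $0<p\le1$, and let $\beta_0$ have support $S$ with $b\le|\beta_{0x}|\le1$ there. Take positive weights $\omega_x$, possibly depending on the data, with $b^{p-1}\max_S\omega\le M\min_{S^c}\omega$. If $\delta\le1/(2+2M)$, then every minimizer of $\sum_x\omega_x|\beta_x|^p$ among feasible images with $\|\beta\|_\infty\le1$ satisfies*
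$$
\|\hat\beta-\beta_0\|_1\le4(1+M)C_1|S|^{1/2}\eta .
$$

*Proof.* Let $h=\hat\beta-\beta_0$, so that $\|\mathbf Xh\|\le2\eta$. In (i), minimality gives $\|h\|_1\le2\|h_S\|_1+2\|(\beta_0)_{S^c}\|_1$. In (ii), we have $|h_x|\le|h_x|^p$ off $S$, so minimality and (4.1) give $\|h\|_1\le(1+M)\|h_S\|_1$. In both cases, insert (3.1) and rearrange. ∎

In particular, every image supported in a set of $\mathcal S(J,\ell)$ is recovered exactly from noiseless data by a linear program.

### 4.3 Shape Reconstruction

Let $\Gamma_0$ be a regular real-analytic closed curve of diameter at most $1/2$. Let $q\ge2$ be the largest order of contact between $\Gamma_0$ and a tangent line. Thus $q=2$ when the curvature never vanishes, and $q=3$ when it has zeros and all are simple. Let $m^*(N)$ be the least number of angles in a design that is $B$-stable on the pixels within distance $w$ of each congruent copy of $N\Gamma_0$ in the image.

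**Corollary 4.12.** *Fix $B\ge8C_1$, and fix $w$ sufficiently large in terms of $B$. There are constants $c',C'>0$, depending on $\Gamma_0,B,w$, such that for all large $N$,*
$$
c'N^{1-1/q}\le m^*(N)\le C'N^{1-1/q}\log^5N .
$$
*The upper bound is attained by jittered angles and $L_1$ minimization. For a circle of radius $1/4$, the angles $i\pi/m$ require $m>N/w$, although $m^*(N)=N^{1/2+o(1)}$.*

*Proof.* The curve splits into finitely many arcs with monotone tangent angle and turning at most $1$. By compactness, $\sum_{j=1}^q|\nu\cdot\Gamma_0^{(j)}(t)|$ is bounded below over all $t$ and all unit vectors $\nu$. On every sufficiently short parameter interval, one of these derivatives is therefore bounded below throughout. Taking divided differences shows that a subarc in a strip of width $1/N$ has length $O(N^{-1/q})$. So the arcs of $N\Gamma_0$ have flatness $O(N^{1-1/q})$, and Corollary 4.11(i), applied to the support of the image, gives the upper bound.

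At a point of contact of order $q$, Taylor's formula places a rectangle of width $w$ and length proportional to $N^{1-1/q}$ within distance $w$ of $N\Gamma_0$. Rotate the curve so that Theorem 3.4(i) applies. Then
$$
1/B\le Cw^{-3}+O\big(mN^{-(1-1/q)}\big).
$$
Choosing $w$ with $Cw^{-3}<1/(2B)$ gives the lower bound. The last statement is Theorem 3.4(ii). ∎

## 5 Concluding Remarks

The number of projections needed for stable shape reconstruction is governed by the flatness of the boundary. It is $N^{1/2+o(1)}$ for curved boundaries and $N^{2/3+o(1)}$ when ordinary inflections are present. Moving each equally spaced angle at random within its own cell is enough to attain these rates.

The lower bounds concern stability for boundaries of sufficient constant thickness, and do not exclude unstable exact recovery from fewer angles. They apply to all decoders, so in this setting taking $p<1$ cannot improve the exponent. The logarithmic factor and the dependence on $J$ are probably not optimal, and the constants are too large to describe the experiment of [1] at $N=128$. It remains open whether one fixed design gives exact selection for all boundary images at the noise level of Theorem 4.10.

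## References

1. Shi, Y., He, X., Wu, H., Jin, Z.-X., Lu, W.: Adaptive $L_p$ $(0<p<1)$ regularization: oracle property and applications. In: ICONIP 2017, Part I. Springer (2017)
2. Candès, E.J., Romberg, J., Tao, T.: Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. *IEEE Trans. Inf. Theory* **52**, 489–509 (2006)
3. Natterer, F.: *The Mathematics of Computerized Tomography*. Teubner and Wiley (1986)
4. Fan, J., Li, R.: Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Stat. Assoc.* **96**, 1348–1360 (2001)
5. Alberti, G.S., Felisi, A., Santacesaria, M., Trapasso, S.I.: Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform. arXiv:2302.03577
6. Jørgensen, J.S., Sidky, E.Y.: How little data is enough? Phase-diagram analysis of sparsity-regularized X-ray computed tomography. *Phil. Trans. R. Soc. A* **373**, 20140387 (2015)
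7. Petra, S., Schnörr, C.: Average case recovery analysis of tomographic compressive sensing. *Linear Algebra Appl.* **441**, 168–198 (2014)
8. Boyer, C., Bigot, J., Weiss, P.: Compressed sensing with structured sparsity and structured acquisition. *Appl. Comput. Harmon. Anal.* **46**, 312–350 (2019)
9. Adcock, B., Boyer, C., Brugiapaglia, S.: On oracle-type local recovery guarantees in compressed sensing. *Inf. Inference* **10**, 1–49 (2021)
10. De Castro, Y., Duval, V., Petit, R.: Exact recovery of the support of piecewise constant images via total variation regularization. arXiv:2307.03709
11. Candès, E.J., Donoho, D.L.: Recovering edges in ill-posed inverse problems: optimality of curvelet frames. *Ann. Stat.* **30**, 784–842 (2002)
12. Candès, E.J., Tao, T.: Decoding by linear programming. *IEEE Trans. Inf. Theory* **51**, 4203–4215 (2005)
13. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10**, 227–236 (1974)
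14. Tao, T., Vargas, A., Vega, L.: A bilinear approach to the restriction and Kakeya conjectures. *J. Am. Math. Soc.* **11**, 967–1000 (1998)
15. Louis, A.K.: Ghosts in tomography: the null space of the Radon transform. *Math. Methods Appl. Sci.* **3**, 1–10 (1981)
16. McDiarmid, C.: On the method of bounded differences. In: *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press (1989)
17. Watson, G.N.: *A Treatise on the Theory of Bessel Functions*, 2nd edn. Cambridge University Press (1944)
18. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434 (2012)
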